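\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CX}{\mathsf{CXRPQ}}
\newcommand{\CXvsf}{\mathsf{CXRPQ}^{\mathsf{vsf}}}
\newcommand{\CXper}{\mathsf{CXRPQ}^{\mathsf{per}}}
\newcommand{\CXsp}{\mathsf{CXRPQ}^{\mathsf{sp}}}
\newcommand{\CRPQ}{\mathsf{CRPQ}}
\newcommand{\ECRPQ}{\mathsf{ECRPQ}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PS}{\mathsf{PSpace}}
\newcommand{\ES}{\mathsf{ExpSpace}}
\newcommand{\NS}{\mathsf{NSpace}}
\newcommand{\Eval}{\textsc{Bool-Eval}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\rg}{\mathsf{rg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vy}{\mathsf{y}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
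\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Conjunctive Regular Path Queries with String Variables\\ Can Be Evaluated in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmid's conjunctive xregex path queries ($\CX$s) are graph patterns whose edges carry regular expressions with shared string variables. For variable-star free queries, evaluation was known to be in $\ES$ in combined complexity and in $\NL$ in data complexity. We improve both parts of this result. First, evaluation is $\PS$-complete in combined complexity for the class of \emph{all} $\CX$s. Second, the $\NL$ bound holds for a strictly more expressive, decidable fragment, in which every outermost star either describes words with finitely many primitive roots or uses only variables with finitely many values. If the variables under stars range over sparse languages, then the data complexity is in $\NP$. Adding an edge that iterates one variable to a query of the $\NL$ fragment (with all variables defined) yields a decidable trichotomy: evaluation stays in $\NL$, becomes $\NP$-complete, or becomes $\PS$-complete. This trichotomy does not extend to arbitrary queries, since for every integer $c\geq 2$ some fixed query is complete for $\NS(\log^c n)$.
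\end{abstract}

\section{Introduction}

A conjunctive regular path query ($\CRPQ$) asks whether a graph pattern can be mapped into an edge-labelled graph so that each edge becomes a path with a label from a given regular language. Such a query cannot compare the labels of two paths. The extended $\CRPQ$s ($\ECRPQ$s) of Barcel\'o, Libkin, Lin and Wood~\cite{BLLW} do this with regular relations. Schmid~\cite{Schmid20} proposed to use the backreferences of practical regular expressions instead. In his conjunctive xregex path queries ($\CX$s), a subexpression $\vx\{\alpha\}$ stores the word matched by $\alpha$, and each occurrence of $\vx$, on any edge, stands for that word.

Schmid showed that evaluation can be $\PS$-hard even for a fixed query. His main positive result concerns the class $\CXvsf$ of \emph{variable-star free} queries, in which no variable occurs under a star. For these, evaluation is in $\NL$ in data complexity and in $\ES$ in combined complexity~\cite[Theorem~2]{Schmid20}.

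\subsection{Main Goal}

This theorem leaves three questions.
\begin{enumerate}
\item The lower bound for $\CXvsf$ is only $\PS$-hardness. Is exponential space needed?
\item What is the complexity of unrestricted $\CX$s? An upper bound is asked for in the conclusions of~\cite{Schmid20}.
\item Which variables can be put under a star without losing the $\NL$ bound?
\end{enumerate}
We settle the first two. For the third, we give a sufficient condition and show that it is exact for the basic operation of iterating a single variable.

\subsection{Earlier Work}

In~\cite{Schmid20}, a $\PS$ bound is proved for variable-star free queries with so-called flat variables. The journal version~\cite{Schmid22} obtains it for variable-star free queries of bounded nesting depth. We know of no earlier $\PS$ bound for $\CXvsf$ or $\CX$.

The closest technique is that of Anderson, Loftus, Rampersad, Santean and Shallit~\cite{ALRSS}. They decide in polynomial space whether an automaton accepts a power, or a word matching a pattern, by guessing one Boolean matrix per variable (see also~\cite{HHNS}). Our $\PS$ algorithm is a short extension of their method to variables that are defined in terms of each other. Chen et al.~\cite{CCHLW} guess sets of pairs of states in a similar way for straight-line string constraints. The variable-star free case could also be derived from the $\PS$ bound for word equations with regular constraints~\cite{DGH}.

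For a fixed single-edge query, evaluation is essentially a regular realizability problem in the sense of Vyalyi~\cite{Vyalyi}. Our results on data complexity use three further known ideas: the cycle structure of unary automata~\cite{Chrobak}, the connection between commuting loops and bounded languages~\cite{GS}, and the detection of encoding errors by backreferences~\cite{Freydenberger}.

\subsection{Technical Contributions}

Our main result is that evaluation of unrestricted $\CX$s is $\PS$-complete in combined complexity (Theorem~\ref{thm:pspace}).

For data complexity, what matters is the \emph{range} of a variable or subexpression, i.\,e., the set of words it can stand for. In the class $\CXper$, every outermost star either has a range with finitely many primitive roots or contains only variables of finite range. This class contains $\CXvsf$ and is strictly more expressive. In the larger class $\CXsp$, every variable under a star has a sparse range. We obtain the following upper bounds.
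\begin{center}
\begin{tabular}{lll}
 & combined complexity & data complexity\\ \hline
$\CXvsf$ & $\PS$ (previously $\ES$) & $\NL$ \cite{Schmid20}\\
$\CXper$ & $\PS$ & $\NL$ (Theorem~\ref{thm:nl})\\
$\CXsp$ & $\PS$ & $\NP$ (Theorem~\ref{thm:np})\\
$\CX$ & $\PS$ & $\PS$
\end{tabular}
\end{center}
Each entry has a matching hardness result, which in the last column holds for some query of the class. If \emph{all} variables have sparse ranges, then the combined complexity drops to $\NP$.

Now take any query from $\CXper$ whose variables all have definitions, and add an edge $\$\vx\#\vx^+\$$ with new letters $\$$ and $\#$. Evaluation stays in $\NL$ if the range of $\vx$ has finitely many primitive roots. Otherwise it is $\NP$-complete if this range is sparse, and $\PS$-complete if it is not (Theorem~\ref{thm:tri}). All these conditions are decidable. For arbitrary queries, in contrast, infinitely many different complexities occur (Theorem~\ref{thm:inter}).

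Finally, one might hope to obtain both bounds for $\CXvsf$ from a single nondeterministic algorithm with space $\mathrm{poly}(|q|)\log|\D|$. This is impossible: the optimal worst-case factor in front of $\log|\D|$ is $2^{\Theta(|q|)}$ (Theorem~\ref{thm:vsf}). Consequently, translating $\CXvsf$ into unions of $\ECRPQ$s requires disjuncts of exponential size. This answers one of the conciseness questions of~\cite{Schmid20}.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$, and let $\Sigma$ be a fixed finite alphabet. A word $w$ has \emph{period} $d$ if $w[i]=w[i+d]$ whenever both positions exist. The \emph{primitive root} of $w\neq\eps$ is the shortest word of which $w$ is a power. Two non-empty words $v,w$ have the same primitive root if and only if the infinite words $v^\omega$ and $w^\omega$ are equal.

A language is \emph{root-finite} if it is contained in a finite union of languages $w^*$. It is \emph{sparse} if the number of its words of length at most $n$ is bounded by a polynomial in $n$. A \emph{pattern} is a word $p$ over $\Sigma\cup\{\xi\}$ with at least one occurrence of the new symbol $\xi$, and $p(w)$ results from replacing every $\xi$ by $w$.

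A \emph{graph database} $\D$ is a finite directed graph with arcs labelled by letters. Its number of nodes is always denoted by $N$. Paths may be empty and may repeat nodes. All reductions are logspace many-one reductions. We use that non-emptiness of the intersection of a list of finite automata is $\PS$-complete over a binary alphabet~\cite{Kozen} and $\NP$-complete over a unary alphabet~\cite{SM,Galil}.

\subsection{Conjunctive Xregex Path Queries}

We restate the definitions of~\cite{Schmid20}. An \emph{xregex} is built from letters, $\eps$ and \emph{references} $\vx$ by concatenation, alternation $\vee$, iteration $\alpha^+$ and \emph{definitions} $\vx\{\alpha\}$. We write $\alpha^*$ for $\alpha^+\vee\eps$. If references and the brackets of definitions are read as ordinary symbols, then an xregex describes a regular language. The elements of this language are its \emph{ref-words}.

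A Boolean $\CX$ $q$ is a list of edges $(u_i,\alpha_i,v_i)$ with node variables $u_i,v_i$ and xregex $\alpha_i$, subject to two conditions.
\begin{itemize}
\item It is \emph{sequential}: no ref-word of $\alpha_1\alpha_2\cdots$ has two definitions of the same variable. In particular, no definition is under an iteration.
\item It is \emph{acyclic}: the relation ``some definition of $\vx$ contains a reference or a definition of $\vy$'' has no cycle.
\end{itemize}
The size $|q|$ is the number of symbols of $q$.

Let $\psi$ map the string variables to words over $\Sigma$. We extend it to a morphism that fixes letters and erases brackets. Choose a ref-word $r_i$ of each $\alpha_i$, and suppose that
\begin{itemize}
\item $\psi(\vx)=\psi(s)$ whenever some $r_i$ contains a definition $\vx\{s\}$, and
\item $\psi(\vx)=\eps$ whenever $\vx$ has a definition in $q$, but in none of the $r_i$.
\end{itemize}
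Then $\psi$ is a \emph{variable mapping} of $q$, and $(\psi(r_i))_i$ is a \emph{match}. A variable with no definition in $q$ is unconstrained. We write $\D\models q$ if there are a match $(w_i)_i$ and a map $h$ from node variables to nodes such that each $w_i$ labels a path from $h(u_i)$ to $h(v_i)$.

For a class $Q$ of queries, $Q$-\Eval{} is the problem of deciding $\D\models q$ for $q\in Q$. In \emph{combined} complexity $q$ is part of the input, and in \emph{data} complexity it is fixed. Our algorithms for the classes above all guess $h$, so they also check a given answer tuple of a non-Boolean query.

\begin{definition}[Range]
Let $\beta$ be a variable of $q$ or a subexpression without definitions, and let $\lang(\beta)$ be its set of ref-words. The \emph{range} of $\beta$ is
\[
\rg(\beta)=\{\psi(t)\mid \psi \text{ is a variable mapping of } q,\ t\in\lang(\beta)\}.
\]
\end{definition}

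\subsection{Systems of Rules}

A \emph{system} $S$ has variables $\vy_1,\dots,\vy_n$ and edges $(u_i,t_i,v_i)$, where each $t_i$ is a word over letters and variables. Each variable $\vy$ has a \emph{rule} $\rho_\vy$, which is a classical regular expression (without $\varnothing$) over letters and earlier variables.

A \emph{choice} selects a word $t_\vy\in\lang(\rho_\vy)$ for each $\vy$. It determines a \emph{solution} $\psi$ by $\psi(\vy)=\psi(t_\vy)$, and $\psi(\vy)$ is the \emph{image} of $\vy$. Let $\rg_S(\vy)$ be the set of all images of $\vy$. The matches of $S$ are the tuples $(\psi(t_i))_i$, and $\D\models S$ is defined as for queries.

A \emph{resolution} of a query $q$ is a system obtained as follows.
\begin{enumerate}
\item Replace every alternation that is not under an iteration by one of its operands. By sequentiality, at most one definition of each variable remains.
\item Replace every outermost iteration $\beta^+$ by its own new variable with rule $\beta^+$.
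\item From the inside out, replace each definition $\vx\{t\}$ by $\vx$, and give $\vx$ the rule $t$.
\item Give the rule $\eps$ to each variable that lost all its definitions in Step~1, and the rule $\Sigma^*$ to each variable that had none in $q$.
\end{enumerate}
The variables of Step~2 and those with rule $\Sigma^*$ are the \emph{loop variables}. The rule of every other variable is a single word, and we call these \emph{word variables}. By acyclicity, the variables can be ordered as required. There are at most $|q|$ of them, and the edge words and the rules of word variables have total length at most $|q|$.

\begin{example}
One resolution of the label $\vx\{\ta^+\}\,(\vy\{(\vx\tb)^+\}\vee\tb)\,\vy$ has the edge word $\vx\vy\vy$ and the rules $\rho_{\vz_1}=\ta^+$, $\rho_\vx=\vz_1$, $\rho_{\vz_2}=(\vx\tb)^+$ and $\rho_\vy=\vz_2$. The other has the edge word $\vx\tb\vy$ and $\rho_\vy=\eps$.
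\end{example}

\begin{lemma}\label{lem:res}
We have $\D\models q$ if and only if $\D\models S$ for some resolution $S$ of $q$. For every variable $\vx$ of $q$, we have $\rg(\vx)=\bigcup_S\rg_S(\vx)$. If $\vz$ replaces $\beta^+$ in $S$, then $\rg_S(\vz)\subseteq\rg(\beta^+)$.
\end{lemma}

\begin{proof}
Selecting ref-words of the edge labels amounts to carrying out Step~1 and selecting a word of $\lang(\beta^+)$ for each remaining outermost iteration. The conditions on a variable mapping are then exactly the rules from Steps~3 and~4. Hence the variable mappings of $q$ are the solutions of its resolutions, restricted to the variables of $q$, and they give the same matches.
\end{proof}

For each rule we fix an automaton $M_\vy$ of polynomial size, without $\eps$-transitions, in which every state lies on an accepting run. The position automaton has these properties. Let $m\geq2$ bound the numbers of states.

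Let $\sqsubseteq$ be the reflexive and transitive closure of the relation ``$\vy$ occurs in $\rho_\vx$''. A set of variables is \emph{closed} if it is downward closed under $\sqsubseteq$. The \emph{closure} of a set is its least closed superset. For a given choice, $\vy$ is \emph{used for} $\vx$ if $(\vy,\vx)$ is in the reflexive and transitive closure of the relation ``$\vy$ occurs in $t_\vx$''.

If $\vy\sqsubseteq\vx$, then any choice can be changed, at variables later than $\vy$ only, so that $\vy$ is used for $\vx$. In particular, every image of $\vy$ is a factor of an image of $\vx$.

\begin{lemma}\label{lem:context}
Consider a choice with solution $\psi$ in which $\vy$ is used for $\vx$. Let $t_\vy=t't_0t''$, where an accepting run of $M_\vy$ is in the same state $s$ after $t'$ and after $t't_0$. Then there is a pattern $p$ with $p(\psi(t_0))=\psi(\vx)$ such that $p(\psi(t))\in\rg_S(\vx)$ for every label $t$ of a closed walk at $s$.
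\end{lemma}

\begin{proof}
Replace $t_\vy$ by $t'\xi t''$, treat $\xi$ as a letter, and evaluate the variables in order. The value $p$ of $\vx$ contains $\xi$, because $\vy$ is used for $\vx$. The variables before $\vy$ keep their images. Therefore $p(\psi(t))$ is the image of $\vx$ when $t_\vy$ is replaced by $t'tt''\in\lang(\rho_\vy)$.
\end{proof}

\section{Unrestricted $\CX$}

\begin{theorem}\label{thm:pspace}
$\CX$-\Eval{} and $\CXvsf$-\Eval{} are $\PS$-complete in combined complexity.
\end{theorem}

The algorithm never expands a definition. It stores only the value of each image in a finite monoid, and the next lemma shows that such values can be verified one rule at a time.

Let $\eta:\Sigma^*\to M$ be a morphism into a finite monoid, and let $J$ be a closed set of variables of a system. We extend a map $\theta:J\to M$ to a morphism on $(\Sigma\cup J)^*$ by setting $\theta(a)=\eta(a)$ for $a\in\Sigma$. We call $\theta$ \emph{consistent} if $\theta(\vy)\in\theta(\lang(\rho_\vy))$ for all $\vy\in J$. This can be checked by guessing a run of $M_\vy$ step by step, storing only the current state and the value of the label read so far.

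\begin{lemma}\label{lem:monoid}
A map $\theta:J\to M$ is consistent if and only if there is a solution $\psi$ with $\theta(\vy)=\eta(\psi(\vy))$ for all $\vy\in J$.
\end{lemma}

\begin{proof}
If $\theta$ and $\eta\circ\psi$ agree on $J$, then they agree on $(\Sigma\cup J)^*$. Hence $\theta(\vy)=\eta(\psi(t_\vy))=\theta(t_\vy)$ for all $\vy\in J$.

Conversely, select $t_\vy\in\lang(\rho_\vy)$ with $\theta(t_\vy)=\theta(\vy)$ for each $\vy\in J$. Complete the choice arbitrarily, and let $\psi$ be its solution. For $\vy\in J$, the word $t_\vy$ contains only letters and earlier variables from $J$. Induction along the order therefore gives $\eta(\psi(\vy))=\eta(\psi(t_\vy))=\theta(t_\vy)=\theta(\vy)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Hardness holds already for $\CXvsf$~\cite[Theorem~3]{Schmid20}.

Let $\mu(w)$ be the Boolean $N\times N$ matrix whose entry $(u,v)$ is $1$ if and only if $w$ labels a path from $u$ to $v$. This defines a morphism. Applying Lemma~\ref{lem:monoid} to $\mu$ and the set of all variables of a system $S$, we get
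\begin{equation}\label{eq:crit}
\D\models S\iff\text{there are $h$ and a consistent $\theta$ with }\theta(t_i)[h(u_i),h(v_i)]=1\text{ for all }i.
\end{equation}
We guess a resolution $S$, the map $h$ and the at most $|q|$ matrices of $\theta$. We check consistency as described above, and we compute the products $\theta(t_i)$. Each matrix takes $N^2$ bits, so the procedure uses polynomial space. It is correct by Lemma~\ref{lem:res} and~\eqref{eq:crit}, and Savitch's theorem completes the proof.
\end{proof}

\section{Variable-Star Free $\CX$}\label{sec:vsf}

The algorithm above uses space quadratic in $N$. Schmid's algorithm for $\CXvsf$ uses nondeterministic space $2^{\mathrm{poly}(|q|)}\log|\D|$. We now determine how the query must enter a bound that is logarithmic in $|\D|$. In this section, space is counted in bits.

Let $\gamma_0=\vx_0\{(\ta\vee\tb)^*\}$ and $\gamma_{j+1}=\vx_{j+1}\{\gamma_j\,\#\,\vx_j\}$. Let $q_n$ be the single-edge query with label $\$\gamma_n\$$. It is variable-star free and has size $O(n)$.

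\begin{theorem}\label{thm:vsf}
$\CXvsf$-\Eval{} can be solved in nondeterministic space $2^{O(|q|)}\log|\D|$. If, for each $n$, some nondeterministic machine evaluates the fixed query $q_n$ in space $s_n\log|\D|$, then $s_n=\Omega(2^n)$.
\end{theorem}

We need a construction that will be used again later. In the edge words of a resolution $S$, replace the word variables by their rules, from the last variable to the first. A rule of length $\ell$ multiplies the total length by at most $\max\{1,\ell\}\leq 2^\ell$. The resulting \emph{unfolded} words therefore have total length $r\leq 2^{|q|}$. They contain only letters and loop variables.

A \emph{placement} consists of a map $h$ and, for each edge, a sequence of nodes from $h(u_i)$ to $h(v_i)$ with one step for each symbol of the unfolded word. A step for a letter must be an arc with that letter. A step from $u$ to $v$ for a loop variable $\vz$ is a \emph{demand} $(u,\vz,v)$. A word \emph{meets} this demand if it labels a path from $u$ to $v$. Thus $\D\models S$ if and only if there are a placement and a solution $\psi$ such that $\psi(\vz)$ meets every demand on $\vz$, for all $\vz$.

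\begin{proof}[Proof of Theorem~\ref{thm:vsf}]
Guess a resolution and a placement. The rules of the loop variables contain no variables, so their images can be selected independently. For each loop variable $\vz$, guess a word letter by letter, while following a run of $M_\vz$ and one path for each demand on $\vz$. This stores $O(r+|q|)$ nodes and proves the upper bound.

For the lower bound we use a theorem of Wehar~\cite{Wehar}: there is a constant $c>0$ such that, for every $k$, no nondeterministic machine with a binary work tape decides intersection non-emptiness of $k$ deterministic automata in space $ck\log L$, where $L$ is the input length.

Let $k=2^n$, and let $A_1,\dots,A_k$ be such automata, with their letters coded over $\{\ta,\tb\}$. Form their disjoint union, and add $\#$-arcs from the final states of $A_i$ to the initial state of $A_{i+1}$. Add a $\$$-arc from a new source to the initial state of $A_1$, and $\$$-arcs from the final states of $A_k$ to a new sink. The matches of $q_n$ are the words $\$(w\#)^{k-1}w\$$ with $w\in\{\ta,\tb\}^*$. Hence this database satisfies $q_n$ if and only if the automata accept a common word.

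The reduction takes space $O(\log L)$ and has output of size $L^{O(1)}$, with constants independent of $k$. So the intersection problem can be solved in space $O((s_n+1)\log L)$, again with an absolute constant. This gives $s_n=\Omega(k)$.
\end{proof}

\begin{corollary}
Every union of $\ECRPQ$s that is equivalent to $q_n$ has a disjunct with $\Omega(2^n)$ edges.
\end{corollary}

\begin{proof}
A fixed $\ECRPQ$ with $e$ edges is evaluated by guessing the end nodes of $e$ paths and following these paths synchronously. The automata for its relations are kept in the finite control. Hence a fixed union whose disjuncts have at most $e$ edges is evaluated in space $O(e\log|\D|)$, with an absolute constant.
\end{proof}

\section{$\CX$ with Periodic Stars}

\begin{definition}
A query belongs to $\CXper$ if, for every outermost iteration $\beta^+$, the range of $\beta^+$ is root-finite or all variables in $\beta$ have finite range.
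\end{definition}

This class contains $\CXvsf$ and all queries over a unary alphabet. The label $\vx\{(\ta\tb)^*\ta\}(\vx\tb)^+$ is allowed, because its last iteration produces only powers of $\ta\tb$. The label $\vx\{\ta^+\}(\vx\tb)^+$ is not allowed.

\begin{theorem}\label{thm:nl}
$\CXper$-\Eval{} is in $\NL$ in data complexity.
\end{theorem}

We first show that this theorem cannot be obtained by rewriting into $\CXvsf$.

\begin{proposition}
The single-edge query with label $\$\vx\{\ta^+\}\#\vx^+\$$ belongs to $\CXper$, but it is not equivalent to any finite union of queries from $\CXvsf$.
\end{proposition}

\begin{proof}
Both iterations have the range $\ta^+$. On a single path labelled $\$\ta^i\#\ta^j\$$ with $i,j\geq1$, the query holds if and only if $i$ divides $j$.

For a variable-star free query, the set of accepted pairs $(i,j)$ is definable in Presburger arithmetic. Indeed, a placement is a tuple of positions of fixed length. The demands say that certain factors between these positions are equal and belong to fixed regular languages. Each factor has one of finitely many shapes with at most two blocks of $\ta$'s, so these conditions are Presburger definable. Divisibility is not Presburger definable.
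\end{proof}

\subsection{Proof of Theorem~\ref{thm:nl}}

A word with period $d$ is determined by its first $d$ letters and its length. For a single demand, it suffices to know the length of a long word modulo one small number. As there are only constantly many demands, Lemma~\ref{lem:monoid} can then be applied to a monoid of polynomial size.

\begin{lemma}\label{lem:unary}
Let $T=2(dN)^2$. Let $W$ be a word with period $d$ and length at least $T$ that labels a path from $u$ to $v$. Then there is a positive multiple $c\leq dN$ of $d$ with the following property. If $W'$ has period $d$, has the same first $d$ letters as $W$, and satisfies $|W'|\geq T$ and $|W'|\equiv|W|\pmod c$, then $W'$ labels a path from $u$ to $v$ with a closed subpath of length $c$.
\end{lemma}

\begin{proof}
Let $\pi$ be the prefix of $W$ of length $d$. Take the product of $\D$ with a cycle of length $d$ labelled $\pi$. It has $dN$ vertices, and its paths from $(u,0)$ correspond to the paths of $\D$ from $u$ that are labelled by prefixes of $\pi^\omega$.

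The path for $W$ contains a cycle of length $c\leq dN$ at some vertex $s$, and $d$ divides $c$. Take a shortest path with the same ends that visits $s$ and whose length $\ell$ is congruent to $|W|$ modulo $c$. Along this path, record the current vertex, the length so far modulo $c$, and whether $s$ has been visited. No record is repeated, so $\ell<2dNc\leq T$. Inserting $(|W'|-\ell)/c\geq1$ copies of the cycle at $s$ gives the required path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nl}]
The query is fixed, so it suffices to treat one resolution $S$. Let $r$ be the total length of its unfolded words.

Let $J$ be the closure of the set of variables $\vx$ for which $\rg_S(\vx)$ is root-finite. The images of the variables in $J$ are factors of powers of finitely many words. Hence they all have some common period $d$. By passing to a multiple, we may assume that all images of variables of finite range are shorter than $d$. By Lemma~\ref{lem:res}, the rule of a loop variable outside $J$ contains only variables of finite range, and these lie in $J$.

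\medskip\noindent\textbf{The monoid.} Let $T=2(dN)^2$ and $P\geq1$. For a word $w$, let $\eta_P(w)=(\pi,\ell)$, where $\pi$ is the prefix of $w$ of length $\min\{d,|w|\}$. If $|w|<T$, then $\ell=|w|$. Otherwise, $\ell$ is the number in $\{T,\dots,T+P-1\}$ that is congruent to $|w|$ modulo $P$. The pair for a concatenation is determined by the pairs for its two factors, so $\eta_P$ is a morphism onto a finite monoid. For $P\leq(dN)^r$, its elements can be stored and multiplied in logarithmic space.

Call $(\pi,\ell)$ \emph{safe} for $(u,v)$ if the word with length $\ell$, period $d$ and prefix $\pi$ labels a path from $u$ to $v$ which, in the case $\ell\geq T$, has a closed subpath of some length $c\geq1$ with $d\mid c$ and $c\mid P$. Safety can be checked in $\NL$ by guessing the path and using counters. If $(\pi,\ell)$ is safe, then \emph{every} word with period $d$ and value $(\pi,\ell)$ labels a path from $u$ to $v$. For $\ell<T$ there is only one such word. For $\ell\geq T$, the longer ones are obtained by repeating the closed subpath.

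\medskip\noindent\textbf{The algorithm.}
\begin{enumerate}
\item Guess a placement, a number $P\leq(dN)^r$ and a map $\theta$ on $J$. Check that $\theta$ is consistent with respect to $\eta_P$.
\item For every demand $(u,\vz,v)$ with $\vz\in J$, check that $\theta(\vz)$ is safe for $(u,v)$.
\item For every loop variable $\vz\notin J$, replace each variable $\vy$ in $\rho_\vz$ by the first component of $\theta(\vy)$. This gives one of constantly many regular expressions. Check, as in Theorem~\ref{thm:vsf}, that one of its words meets all demands on $\vz$.
\end{enumerate}
All three steps use nondeterministic logarithmic space.

\medskip\noindent\textbf{Correctness.} Suppose that the algorithm accepts. Lemma~\ref{lem:monoid} gives a solution that realises $\theta$ on $J$. Its images on $J$ have period $d$, so they meet their demands by safety. The words substituted in Step~3 are the actual images, since these are shorter than $d$. We may therefore change the choice at the loop variables outside $J$ so that their images are the words found in Step~3. This does not affect $J$, which is closed. Now all demands are met.

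Conversely, take a placement and a solution $\psi$ that meets its demands. Lemma~\ref{lem:unary} gives a number $c\leq dN$ for each demand $(u,\vz,v)$ with $\vz\in J$ and $|\psi(\vz)|\geq T$. Let $P$ be the product of these at most $r$ numbers, and let $\theta=\eta_P\circ\psi$. Then all checks succeed.
\end{proof}

\section{$\CX$ with Sparse Stars}

Let $\CXsp$ be the class of queries in which every variable that occurs under an iteration has a sparse range. The factors of a root-finite language form a sparse language, so $\CXper\subseteq\CXsp$.

\begin{theorem}\label{thm:np}
$\CXsp$-\Eval{} is in $\NP$ in data complexity. If the input is restricted to queries in which all variables have sparse ranges, then evaluation is $\NP$-complete in combined complexity.
\end{theorem}

A typical sparse range is $\{(\ta^i\tb)^j\mid i,j\geq1\}$. We shall see that every sparse range is described by such nested powers. Their exponents, written in binary, serve as certificates.

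\subsection{The Structure of Sparse Ranges}

A variable $\vy$ of a system is \emph{commutative} if $\psi(tt')=\psi(t't)$ for every solution $\psi$ and all labels $t,t'$ of closed walks at a common state of $M_\vy$.

A \emph{scheme} is an expression $g_0f_1^{e_1}g_1\cdots f_k^{e_k}g_k$, where $g_0\cdots g_k$ is an accepting run of $M_\vy$ and each $f_j$ is a non-empty closed walk at the last state of $g_{j-1}$. Every assignment of non-negative integers to the exponents gives an accepting run. The \emph{size} of the scheme is the total length of all $g_j$ and $f_j$.

\begin{lemma}\label{lem:scheme}
Let $\vy$ be commutative, and let $\psi$ be a solution. Then $\psi(\vy)=\psi(t)$ for the label $t$ of a run given by a scheme of size polynomial in $|M_\vy|$.
\end{lemma}

\begin{proof}
Take an accepting run on $t_\vy$. Go to the last visit of its first state, take one transition, and repeat. This cuts the run into at most $m$ closed walks, joined by single transitions.

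Let $w$ be one of these closed walks, at a state $s$. Cut $w$ at the first visit of each state, and erase cycles inside each piece until the piece has none. The result $w'$ is a closed walk at $s$ of length at most $m^2$ that still visits all states of $w$.

The erased transitions, counted with multiplicity, enter each state as often as they leave it. Repeatedly subtract from them the largest possible multiple of a simple cycle in their support. Each subtraction removes a transition from the support, so we need at most $|M_\vy|$ cycles. Insert each cycle into $w'$ at one of its states, with its multiplicity as exponent.

The new closed walk at $s$ uses every transition as often as $w$. Hence the images of the two labels have the same length. They also commute, so they are equal. Treating every $w$ in this way gives the scheme.
\end{proof}

\begin{lemma}\label{lem:growth}
The language $\rg_S(\vx)$ is sparse if and only if every $\vy\sqsubseteq\vx$ is commutative. If it is not sparse, then there are a pattern $p$ and words $v_0\neq v_1$ of equal length such that $p(w)\in\rg_S(\vx)$ for all $w\in\{v_0,v_1\}^*$.
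\end{lemma}

\begin{proof}
Suppose that every $\vy\sqsubseteq\vx$ is commutative. Substitute the labels of the schemes from Lemma~\ref{lem:scheme} into each other. This gives finitely many expressions, built from words by concatenation and by powers with variable exponents, whose values include all images of $\vx$.

If a value has length at most $L$, where $L\geq1$, then it is unchanged when each exponent $e$ is replaced by $\min\{e,L\}$. This follows by induction on the expression. For a power $E^e$, the case $e=0$ is trivial. If $e\geq1$, then the value of $E$ has length at most $L$, and it is empty or $e\leq L$. Hence there are only polynomially many values of length at most $L$.

Now suppose that $\psi$, $t$, $t'$ and a state $s$ show that some $\vy\sqsubseteq\vx$ is not commutative. Put $v_0=\psi(tt')$ and $v_1=\psi(t't)$. Change the choice at $\vy$ and at later variables so that an accepting run on $t_\vy$ visits $s$ and $\vy$ is used for $\vx$. The images of $t$ and $t'$ do not change, and Lemma~\ref{lem:context} with $t_0=\eps$ gives the pattern $p$. The $2^k$ words $p(w)$ with $w\in\{v_0,v_1\}^k$ are distinct and have length $O(k)$. So $\rg_S(\vx)$ is not sparse.
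\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

\begin{proof}
Guess a resolution $S$, and let $J$ be a closed set of commutative variables, to be specified below. For each $\vy\in J$, in order, guess a scheme of polynomial size and exponents of at most $2^{N^2}$. Compute the Boolean matrix $\theta(\vy)$ of its label by repeated squaring. This takes time polynomial in $|q|+|\D|$.

Every outcome $\theta$ is consistent with respect to $\mu$. Conversely, every consistent map on $J$ is an outcome. This follows from Lemmas~\ref{lem:monoid} and~\ref{lem:scheme}, because each power of a Boolean $N\times N$ matrix equals a power with exponent at most $2^{N^2}$.

Now regard the variables of $J$ as new letters. Delete their rules from $S$ to obtain $S'$, and add an arc $(u,\vy,v)$ to $\D$ whenever $\theta(\vy)[u,v]=1$ to obtain $\D_\theta$. By~\eqref{eq:crit}, we have $\D\models S$ if and only if $\D_\theta\models S'$ for some consistent $\theta$ on $J$.

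For the first statement, let $J$ be the closure of the set of variables that occur in rules of loop variables. All its members are commutative by Lemmas~\ref{lem:res} and~\ref{lem:growth}. In $S'$, the rules of loop variables contain no variables. Since $S'$ is fixed, the algorithm of Theorem~\ref{thm:vsf} decides $\D_\theta\models S'$ in $\NL$.

For the second statement, let $J$ be the closure of the set of all variables of $q$. Again, all its members are commutative. Each remaining variable replaces an iteration outside all definitions. It occurs just once, in an edge word, and its rule contains only symbols from $\Sigma\cup J$. Substituting these rules turns $S'$ into a $\CRPQ$, which is evaluated in $\NP$ by guessing $h$. Hardness is inherited from $\CRPQ$s (see~\cite{BLLW}).
\end{proof}

\section{The Cost of Iterating a Variable}

Let $q$ be a query over $\Sigma$ in which every variable has a definition, and let $\vx$ be one of these variables. The query $q[\vx]$ consists of $q$ and one more edge between two new node variables. This edge has the label
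\[
\$\,\vx\,\#\,\vx^+\,\$\,,
\]
where $\$,\#\notin\Sigma$. The queries $q$ and $q[\vx]$ have the same variable mappings.

\begin{theorem}\label{thm:tri}
Let $q\in\CXper$ be a query in which every variable has a definition, and let $\vx$ be a variable of $q$. Evaluating the fixed query $q[\vx]$ is
\begin{itemize}
\item in $\NL$ if $\rg(\vx)$ is root-finite,
\item $\NP$-complete if $\rg(\vx)$ is sparse but not root-finite,
\item $\PS$-complete if $\rg(\vx)$ is not sparse.
\end{itemize}
The two hardness results do not need the assumption $q\in\CXper$.
\end{theorem}

For example, the definitions $\vx\{\ta^+\}$, $\vx\{\ta^+\tb\}$ and $\vx\{(\ta\vee\tb)^+\}$ give the three cases.

\subsection{Proof of Theorem~\ref{thm:tri}}

We want to run a different automaton on each copy of the image $W$ of $\vx$. The difficulty is that no separator shows where a copy ends. We shall find a set of factors that occur only boundedly often per copy, and locate the copies by counting these occurrences.

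Let $F$ be a set of words of a common length $\ell\geq1$. For $W\neq\eps$, let $c_F(W)$ be the number of positions in $[|W|]$ at which a word from $F$ starts in $W^\omega$. This number is invariant under cyclic shifts of $W$. For $|W|\geq\ell$, it is the number of occurrences in the word formed by $W$ followed by its first $\ell-1$ letters. Hence $\{W\neq\eps\mid c_F(W)=c\}$ is regular for each $c$. An \emph{$F$-rotation} of $W$ is a factor of $W^\omega$ of length $|W|$ that directly follows an occurrence of a word from $F$.

\begin{lemma}\label{lem:cut}
Fix $F$ and $C\geq1$. From automata $A_1,\dots,A_k$ over $\Sigma$, one can compute in logarithmic space a database $\D$ with the following property: $\D\models q[\vx]$ if and only if some non-empty $W\in\rg(\vx)$ with $1\leq c_F(W)\leq C$ has an $F$-rotation accepted by all $A_i$.
\end{lemma}

\begin{proof}
For each $c\in[C]$ we build an automaton $B_c$. It remembers the last $\ell$ letters, so it notices when an occurrence of a word from $F$ ends. It first reads any prefix that ends with such an occurrence. It then simulates $A_1$ until $c$ further occurrences have ended, and requires $A_1$ to accept at this point. It does the same with $A_2,\dots,A_k$, and finally accepts any suffix.

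Suppose that $c_F(W)=c$. In $W^\omega$, the $c$-th occurrence after a given one ends exactly $|W|$ positions later. So all $A_i$ are run on the same $F$-rotation. Thus $B_c$ accepts a word from $W^+$ if and only if some $F$-rotation of $W$ is accepted by all $A_i$.

For each $c\in[C]$, connect a fixed automaton for $\{W\neq\eps\mid c_F(W)=c\}$ to $B_c$ by $\#$-arcs, and add $\$$-arcs from a source and to a sink, as in Section~\ref{sec:vsf}. For $W,W'\in\Sigma^*$, this component has a path labelled $\$W\#W'\$$ if and only if $W\neq\eps$, $c_F(W)=c$ and $B_c$ accepts $W'$. Let $\D$ be the disjoint union of these components and one node with a loop for each letter of $\Sigma$. That node satisfies the edges of $q$ under every match, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:pump}
Let $S$ have $n$ variables, let $K=m^n$, and let $W\in\rg_S(\vx)$ with $|W|>K$.
\begin{enumerate}
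\item There are a pattern $p$ and a word $v$ with $1\leq|v|\leq K$ such that $p(v)=W$ and $p(v^j)\in\rg_S(\vx)$ for all $j\geq1$.
\item If the primitive root of $W$ is longer than $K$, then there are also $F$ and $C\geq1$ with $c_F(p(v^j))=C$ for all $j\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a choice with $\psi(\vx)=W$. Let $\vy_i$ be the first variable that is used for $\vx$ and satisfies $|\psi(\vy_i)|>m^i$. It exists, since $\vx$ qualifies. Each symbol of $t_{\vy_i}$ is a letter or an earlier variable used for $\vx$, so its image has length at most $m^{i-1}$. Hence more than $m$ symbols of $t_{\vy_i}$ have non-empty images.

In an accepting run, consider the initial state and the states reached after each of the first $m$ such symbols. Two of these $m+1$ states coincide. The label of the closed walk between them has an image $v$ with $1\leq|v|\leq m^i$. Lemma~\ref{lem:context} now gives the first statement.

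For the second statement, let $d=|v|$. Let $F$ consist of the words of length $d+1$ whose first and last letters differ, and put $C=c_F(W)$. If $C=0$, then $W^\omega$ has period $d$, so the primitive root of $W$ has length at most $d\leq K$. Thus $C\geq1$.

For any word $w$, the numbers $c_F(vw)$ and $c_F(vvw)$ count the occurrences of words from $F$ in $vwv$ and in $vvwv$, respectively. No occurrence starts in the first $d$ positions of $vvwv$, so the numbers are equal. By invariance under cyclic shifts, doubling an occurrence of $v$ anywhere in a word preserves $c_F$. Every $p(v^j)$ with $j\geq1$ arises from $W$ by such doublings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
In the first case $q[\vx]\in\CXper$, and in the second case $q[\vx]\in\CXsp$. The upper bounds thus follow from Theorems~\ref{thm:nl}, \ref{thm:np} and~\ref{thm:pspace}.

\medskip\noindent\textbf{$\NP$-hardness.} Suppose that $\rg(\vx)$ is not root-finite. Then the same holds for $\rg_S(\vx)$ in some resolution $S$. Take $W$, $p$, $v$, $F$ and $C$ as in the second statement of Lemma~\ref{lem:pump}. There is a constant $b\geq1$ with $|p(v^{j+1})|=|W|+bj$ for all $j\geq0$.

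Given a list of unary automata, let $A_i$ accept the words over $\Sigma$ whose length is $|W|+bj$ for some $j$ such that the $i$-th unary automaton accepts $\ta^j$. If all unary automata accept $\ta^j$, then every $F$-rotation of $p(v^{j+1})$ is accepted by all $A_i$. Conversely, the length of a word accepted by all $A_i$ determines such a $j$. Lemma~\ref{lem:cut} completes the reduction.

\medskip\noindent\textbf{$\PS$-hardness.} Suppose that $\rg(\vx)$ is not sparse. Then some $\rg_S(\vx)$ is not sparse. Take $p$, $v_0$ and $v_1$ from Lemma~\ref{lem:growth}, and let $d=|v_0|$. Define a morphism $g$ and a word $f$ by
\[
g(0)=v_0v_1v_0v_0,\qquad g(1)=v_0v_1v_0v_1,\qquad g(2)=v_0v_1v_1v_1,\qquad f=v_0^6,
\]
and let $F=\{f\}$. Every factor of length $6d$ of a word in $g(\{0,1,2\}^*)$ contains $v_0v_1$. It therefore does not have period $d$, and so it differs from $f$.

For $w\in\{0,1\}^*$, let $W_w=p(f\,g(w2))\in\rg(\vx)$. In $W_w^\omega$, each substituted copy of $g(w2)$ is preceded by $f$, so no two copies are adjacent. Hence every occurrence of $f$ covers a position outside these copies. There are $|p(f)|$ such positions in each copy of $W_w$, and each is covered by at most $6d$ occurrences. So $1\leq c_F(W_w)\leq C$ for the constant $C=6d\,|p(f)|$.

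Given automata for $L_1,\dots,L_k\subseteq\{0,1\}^*$, let $A_i$ accept $g(L_i2)\Sigma^*$. If $w$ belongs to all $L_i$, then $W_w$ has an $F$-rotation that starts with $g(w2)$, and all $A_i$ accept it. Conversely, a word has at most one prefix in $g(\{0,1\}^*2)$, because the three code words are distinct and of equal length. So a word accepted by all $A_i$ yields a word in all $L_i$. Lemma~\ref{lem:cut} again completes the reduction.
\end{proof}

\subsection{Deciding the Cases}

\begin{proposition}
It is decidable whether a range is finite, whether it is root-finite, and whether it is sparse. Hence membership in $\CXper$ and in $\CXsp$, and the cases of Theorem~\ref{thm:tri}, are decidable.
\end{proposition}

\begin{proof}
To treat $\rg(\beta)$, append a variable with rule $\beta$ to each resolution. It then suffices to consider one language $\rg_S(\vx)$.

By Lemma~\ref{lem:pump}, this language is finite if and only if it has no word longer than $K$. Moreover, it is root-finite if and only if it is contained in $\bigcup_{|w|\leq K}w^*$. Indeed, a word with $c_F=C\geq1$ can be a $k$-th power only if $k$ divides $C$. So the words $p(v^j)$ in the second statement of that lemma have primitive roots of unbounded length. Both conditions are inclusions in a regular language. They are decided by applying Lemma~\ref{lem:monoid} to its syntactic monoid.

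For sparseness, by Lemma~\ref{lem:growth} it suffices to decide commutativity. For a state $s$ of $M_\vy$, append two variables $\vz,\vz'$ whose rules describe the labels of the closed walks at $s$. We must test whether all solutions satisfy $\vz\vz'=\vz'\vz$. More generally, we show how to test whether all solutions satisfy an equation $e=e'$ between words over letters and variables. We use induction on the number of variables, and the case without variables is trivial.

Let $\vz$ be the last variable, and let it occur at most $k$ times on each side. Fix an injective morphism $\kappa$ from $\Sigma^*$ to the integer $2\times2$ matrices, and fix a solution $\psi$ on the earlier variables. If $t$ is selected for $\vz$, then each entry of $\kappa(\psi(e))-\kappa(\psi(e'))$ is a polynomial of degree at most $k$ in the entries of $\kappa(\psi(t))$. It is thus a linear function of the Kronecker power $(1\oplus\kappa(\psi(t)))^{\otimes k}$, which is a morphism in $t$.

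The product of this entry with the number of accepting runs of $M_\vz$ on $t$ is therefore computed by a weighted automaton over $\mathbb{Q}$ with at most $m3^k$ states. Such a function vanishes everywhere if it vanishes on all words shorter than $m3^k$~\cite{Schutzenberger}. This bound does not depend on $\psi$. So it suffices to test the finitely many equations obtained by substituting for $\vz$ the words of $\lang(\rho_\vz)$ shorter than $m3^k$. These equations contain only earlier variables.
\end{proof}

\section{Queries of Intermediate Complexity}

The trichotomy does not extend to all queries. One branch of an alternation can make all instances easy on which another branch would need many iterations.

\begin{theorem}\label{thm:inter}
For every integer $c\geq1$, there is a single-edge $\CX$ whose evaluation problem is complete for $\NS(\log^{c+1}n)$.
\end{theorem}

These classes are closed under logspace reductions, and they are distinct by the nondeterministic space hierarchy theorem. Hence fixed queries have infinitely many pairwise inequivalent evaluation problems that are neither in $\NL$ nor $\PS$-hard.

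\begin{proof}
Let $\Gamma=\{0,1,\ta,\tb,\#\}$. The label of the query is $\alpha_1\vee\alpha_2\vee\alpha_3$, where
\begin{align*}
\alpha_1&=\$\,\vy\{\ta^*\}\,\#\,\Gamma^*\,\vy\,\ta\,\Gamma^*\,\$,\\
\alpha_2&=\$\,\Gamma^*\#\prod_{j=1}^c\bigl(\vx_j\{\ta^*\}\,\vx_j\,\vy_j\{\ta^*\}\,\vz_j\{\ta^+\}\,\tb\bigr)\ \Gamma^*\#\prod_{j=1}^c\bigl(\vx_j\vy_j\vy_j\vz_j\,\tb\bigr)\ \Gamma^*\,\$,\\
\alpha_3&=\$\,\ta^*\,\#(\ta^+\tb)^c\,\vx\{(0\vee1)^*\}\,\bigl(\#(\ta^+\tb)^c\,\vx\bigr)^*\,\$.
\end{align*}
Call a word \emph{well-formed} if it has the form
\[
\$\,\ta^{n_0}\prod_{i=1}^k\bigl(\#\,\ta^{n_{i,1}}\tb\cdots\ta^{n_{i,c}}\tb\,w_i\bigr)\,\$
\]
with $k\geq1$, all $n_{i,j}\geq1$ and all $w_i\in\{0,1\}^*$. The \emph{tag} of its $i$-th block is $(n_{i,1},\dots,n_{i,c})$. Two tags are \emph{close} if, in every coordinate, their entries $e,e'$ satisfy $e<2e'$ and $e'<2e$.

The expression $\alpha_3$ matches exactly the well-formed words with $w_1=\dots=w_k$. A well-formed word matches $\alpha_1$ if and only if some $n_{i,j}$ exceeds $n_0$. It matches $\alpha_2$ if and only if two different blocks have close tags. To see this, note that the two inequalities hold if and only if
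\[
(e,e')=(2x+y+z,\ x+2y+z)\quad\text{for some integers }x,y\geq0,\ z\geq1.
\]
Pairs of this form satisfy them. Conversely, for $e\leq e'<2e$ take $x=0$, $y=e'-e$ and $z=2e-e'$. The other case is symmetric.

\medskip\noindent\textbf{Upper bound.} Suppose that $\D$ has a path for $\alpha_3$, but none for $\alpha_1\vee\alpha_2$. If some $n_{i,j}$ on this path were at least $N$, then repeating a cycle would make it larger than $n_0$ and give a path for $\alpha_1$. So all $n_{i,j}$ are less than $N$. Two tags are close if they agree in all values $\lfloor\log_2 n_{i,j}\rfloor$. Hence $k\leq(\lfloor\log_2N\rfloor+1)^c$.

It therefore suffices to search for a path for $\alpha_1\vee\alpha_2$, or for a path for $\alpha_3$ with at most this many blocks. The first search is in $\NL$, because $\alpha_1\vee\alpha_2$ is variable-star free. For the second, guess $k$ and the ends of the $k$ subpaths that carry $\vx$. Check the pieces before, between and after them one at a time, and then follow the $k$ subpaths simultaneously. This takes space $O(\log^{c+1}|\D|)$.

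\medskip\noindent\textbf{Lower bound.} We use the usual simulation of space-bounded machines by intersections of automata (see~\cite{LR}). Consider a nondeterministic machine with space $O(\log^{c+1}n)$ on an input of length $n\geq1$. Divide its work tape into $k=(\lfloor\log_2n\rfloor+1)^c$ segments of $O(\log n)$ cells.

The $i$-th automaton reads a sequence of transitions of the machine, coded in binary. It stores the state, both head positions and the contents of segment $i$. It checks that each transition agrees with the state and the input symbol, and also with the work symbol whenever the head is in segment $i$. It accepts if the sequence ends in an accepting state. These automata can be computed in logarithmic space. Their languages $L_1,\dots,L_k$ have a common word if and only if the machine accepts.

Chain the automata together, with connecting paths for the tags, so that the paths that begin and end with $\$$ and contain $\#$ carry exactly the following well-formed words: $n_0=n$, each $w_i$ belongs to $L_i$, and the tags list $\{2^0,2^1,\dots,2^{\lfloor\log_2n\rfloor}\}^c$ in a fixed order. No entry of a tag exceeds $n_0$, and no two different tags are close. Hence only $\alpha_3$ can match, and it does so if and only if the $L_i$ have a common word.
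\end{proof}

\section{Conclusions and Open Problems}

Unrestricted $\CX$s have the same combined complexity as $\ECRPQ$s. Neither variable-star freeness nor a bound on the nesting of definitions is needed for this. Restrictions on stars do matter in data complexity, where the cost of iterating a variable is determined by the primitive roots and the growth of its range.

The classes $\CXper$ and $\CXsp$ give sufficient conditions for the $\NL$ and $\NP$ bounds, and they do not characterise all queries with these complexities. It would be interesting to know whether a trichotomy for individual queries holds when all node variables are output variables and the input may also constrain each string variable by an automaton. Such constraints can switch off the branches $\alpha_1$ and $\alpha_2$ on the instances used in Theorem~\ref{thm:inter}. We also leave open the exact complexity of recognising the two classes, and whether the $N^2$ bits per variable in the proof of Theorem~\ref{thm:pspace} are necessary.

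\end{document}
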